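\documentclass[11pt]{article}
\usepackage{tikz}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Saturating Stable Matchings:\\ A Counterexample and a Short Proof\\ of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maaz (2020) states a characterization of the finite bipartite graphs in which every stable matching saturates a given side, whatever the strict preferences. I show by a nine-vertex example that it is false as stated. I then give a short, self-contained proof of the correct characterization, which holds for all finite bipartite graphs and uses a single condition known from the study of equimatchable graphs. Maaz's theorems on perfect matchings and on compatibility constraints follow from it in a few lines each.
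\end{abstract}

\section{Introduction}

Let $G$ be a finite bipartite graph with sides $X$ and $Y$. A \emph{matching} is a set of pairwise disjoint edges. It is \emph{maximal} if no edge can be added to it, \emph{$X$-saturating} if it matches every vertex of $X$, and \emph{perfect} if it matches every vertex of $G$. When the vertices rank their neighbors, an edge outside a matching \emph{blocks} it if each endpoint is unmatched or prefers the other endpoint to its partner. A matching with no blocking edge is \emph{stable}.

\citet{hall1935} shows that one side can be saturated exactly when each of its subsets has at least as many neighbors as members. \citet{gs} show that a stable matching always exists. \citet{maaz2020} brings these subjects together by asking which graphs force every stable matching to be $X$-saturating, for all preferences. The main theorem of that paper answers with two conditions, one of which must hold at each vertex of $X$.

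That theorem is false, so it cannot be proved as stated. Its ``if'' direction overlooks isolated vertices, which is easily repaired. Its ``only if'' direction fails even for connected graphs (Proposition \ref{counter}). What I prove instead is a necessary and sufficient condition for the same property, in the same generality (Theorem \ref{main}).

The right condition is not new. \citet{lpp1984} prove that, in a connected bipartite graph with $|X|\le|Y|$, all maximal matchings have the same size (the graph is \emph{equimatchable}) if and only if every $x\in X$ satisfies condition (\ref{c3}) below. \citet[Section 4]{denizekim2019} restate this property as saying that every maximal matching saturates $X$. They also note that a non-isolated vertex is matched in all maximal matchings exactly when its neighbors cannot all be matched without it. Theorem \ref{main} can be deduced from these results and the folklore fact that every maximal matching is stable for some preferences. In related work, \citet{haeringeriehle2019} identify the pairs that can never be stably matched when the acceptable pairs and one side's preferences are known.

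The proof below does not pass through equimatchability, and it cites no theorem. It treats one vertex at a time, with one count for sufficiency and one alternating-path argument for necessity. The latter is the classical argument for Hall's theorem \citep[see][]{konig1931,berge1957}. My contribution is the counterexample, the correction, and this direct route to it and to its applications.

\section{Main result}

Write $G=(X+Y,E)$. Let $N(v)$ be the set of neighbors of $v$, let $\deg(v)=|N(v)|$, and let $N(S)=\bigcup_{v\in S}N(v)$. A \emph{preference instance} gives each vertex a strict ranking of its neighbors, all of which it prefers to being unmatched. I abbreviate ``stable matching'' to SM. Every SM is maximal, since an edge with two unmatched endpoints blocks.

\citet{maaz2020} considers two conditions on a vertex $x$:
\begin{gather}
|N(N(x))|\le |N(x)|, \label{c1}\\
\deg(y)=1 \text{ for some } y\in N(x). \label{c2}
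\end{gather}
Theorem 1 of that paper asserts that all SMs in all preference instances are $X$-saturating exactly when each $x\in X$ satisfies (\ref{c1}) or (\ref{c2}). An isolated vertex satisfies (\ref{c1}) and is never matched, so sufficiency needs a proviso. Necessity fails for a more serious reason.

\begin{figure}[ht]
\centering
\caption{The vertex $x_1$ is always matched, but violates (\ref{c1}) and (\ref{c2})}
\label{ex}
\medskip
\begin{tikzpicture}[v/.style={draw,circle,inner sep=3pt}]
\node[v,label=left:$x_2$] (x2) at (0,3.5) {};
\node[v,label=left:$x_1$] (x1) at (0,2.5) {};
\node[v,label=left:$x_3$] (x3) at (0,1.5) {};
\node[v,label=left:$x_4$] (x4) at (0,0.5) {};
\node[v,label=right:$y_1$] (y1) at (3,4) {};
\node[v,label=right:$y_2$] (y2) at (3,3) {};
\node[v,label=right:$y_3$] (y3) at (3,2) {};
\node[v,label=right:$y_4$] (y4) at (3,1) {};
\node[v,label=right:$y_5$] (y5) at (3,0) {};
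\draw (x1)--(y1) (x1)--(y2) (x1)--(y3) (x2)--(y1) (x2)--(y2)
      (x3)--(y3) (x3)--(y4) (x4)--(y3) (x4)--(y5);
\node at (0,4.7) {$X$};
\node at (3,4.7) {$Y$};
\end{tikzpicture}
\end{figure}

\begin{prop}
\label{counter}
There is a connected bipartite graph on nine vertices in which every SM of every preference instance is $X$-saturating, although some $x\in X$ satisfies neither (\ref{c1}) nor (\ref{c2}).
\end{prop}
\begin{proof}
Take the graph of Figure \ref{ex}, given by
\begin{align*}
N(x_1)&=\{y_1,y_2,y_3\}, & N(x_2)&=\{y_1,y_2\},\\
N(x_3)&=\{y_3,y_4\}, & N(x_4)&=\{y_3,y_5\}.
\end{align*}
Here $|N(N(x_1))|=4>3=|N(x_1)|$, and the neighbors of $x_1$ have degrees $2$, $2$ and $3$. So $x_1$ violates both conditions.

Now fix any preferences and any matching. If $x_3$ is unmatched, then so is $y_4$, and $x_3y_4$ blocks. The same goes for $x_4$ and $y_5$. If $x_1$ or $x_2$ is unmatched, then so is one of $y_1,y_2$, and again there is a blocking edge.
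\end{proof}

The remedy is to look at every nonempty subset of $N(x)$:
\begin{equation}
\label{c3}
|N(S)|\le |S| \text{ for some nonempty } S\subseteq N(x).
\end{equation}
Call such an $S$ a \emph{witness} for $x$. Condition (\ref{c2}) says that $x$ has a witness of size one. For non-isolated $x$, condition (\ref{c1}) says that $N(x)$ itself is a witness.

\begin{lemma}
\label{matched}
If $x\in X$ has a witness, then $x$ is matched in every maximal matching, and hence in every SM of every preference instance.
\end{lemma}
\begin{proof}
Let $S$ be a witness. A maximal matching that misses $x$ must match all of $S$ into $N(S)-x$. But $x\in N(S)$, so this set has only $|N(S)|-1<|S|$ vertices.
\end{proof}

\begin{lemma}
\label{unmatched}
If $x\in X$ has no witness, then some preference instance has exactly one SM, and $x$ is unmatched in it.
\end{lemma}
\begin{proof}
Let $H$ be the subgraph induced by $(X-x)\cup N(x)$, and let $M$ be a largest matching of $H$. I claim that $M$ matches all of $N(x)$.

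Suppose it misses $y_0\in N(x)$. Walk in $H$ from $y_0$, going from $Y$ to $X$ along any edge and from $X$ to $Y$ only along edges of $M$. Let $S$ be the set of reachable vertices of $N(x)$, including $y_0$. Each $u\in N(S)-x$ is reached by a path $y_0,u_1,y_1,\dots,y_{k-1},u_k=u$. If $u$ were unmatched, trading the $k-1$ edges $u_iy_i$ of $M$ for the $k$ edges $u_iy_{i-1}$ would give a larger matching. So $u$ has a partner, which is reachable and therefore lies in $S-y_0$. Distinct vertices have distinct partners, so $|N(S)|-1\le|S|-1$. Then $S$ is a witness, a contradiction.

Extend $M$ to a maximal matching $M'$ of $G$. It misses $x$, because all of $N(x)$ was already matched. Let each vertex matched in $M'$ rank its partner first, and complete the rankings arbitrarily. By maximality, every edge has an endpoint that holds its first choice, so $M'$ is stable. Any SM contains every pair of mutual first choices, so it contains the maximal matching $M'$ and thus equals it.
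\end{proof}

The corrected theorem follows at once.

\begin{theorem}
\label{main}
In a finite bipartite graph, all SMs of all preference instances are $X$-saturating if and only if every $x\in X$ satisfies (\ref{c3}).
\end{theorem}
\begin{proof}
Lemma \ref{matched} gives the ``if'' direction, and Lemma \ref{unmatched} gives the ``only if'' direction.
\end{proof}

In particular, the ``if'' direction of Maaz's statement is true whenever $X$ has no isolated vertex.

\subsection{Equivalent statements}

A market designer may be content with one saturating SM in each instance. This leads to the same condition. \citet{maaz2020} passes between ``some'' and ``all'' by the theorem of \citet{mcvitiewilson1970} that all SMs of an instance match the same vertices. Lemma \ref{unmatched} makes that step unnecessary.

\begin{cor}
For a finite bipartite graph, the following are equivalent.
\begin{enumerate}
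\item[(a)] Every $x\in X$ satisfies (\ref{c3}).
\item[(b)] Every maximal matching is $X$-saturating.
\item[(c)] In every preference instance, all SMs are $X$-saturating.
\item[(d)] In every preference instance, some SM is $X$-saturating.
\end{enumerate}
\end{cor}
\begin{proof}
Lemma \ref{matched} gives (a)$\Rightarrow$(b). SMs are maximal, so (b)$\Rightarrow$(c). Every instance has an SM \citep{gs}, so (c)$\Rightarrow$(d). Lemma \ref{unmatched} gives (d)$\Rightarrow$(a).
\end{proof}

A reader who grants Hall's theorem can skip the path argument in Lemma \ref{unmatched}. Having no witness means that $|N(S)-x|\ge|S|$ for all $S\subseteq N(x)$, which is Hall's condition for saturating $N(x)$ in $H$.

Conversely, Theorem \ref{main} contains Hall's theorem. Take a bipartite graph with sides $U$ and $W$ in which every $S\subseteq W$ has at least $|S|$ neighbors. Give each $u\in U$ a new neighbor of degree one, add a vertex $x$ with $N(x)=W$, and put $X=U\cup\{x\}$. Then $x$ has no witness, so by Theorem \ref{main} some SM of some instance misses a vertex of $X$. The new neighbors ensure that this vertex is not in $U$, so it is $x$. By maximality, all of $W$ is then matched into $U$. Thus any proof of Theorem \ref{main} also proves Hall's theorem, and the path argument does no more work than that.

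\section{Applications}

\subsection{Demonstrative examples}

In Figure \ref{ex}, the set $\{y_1,y_2\}$ is a witness for both $x_1$ and $x_2$, while $\{y_4\}$ and $\{y_5\}$ are witnesses for $x_3$ and $x_4$. The witness for $x_1$ is neither a single vertex nor all of $N(x_1)$, which is why (\ref{c1}) and (\ref{c2}) miss it.

The same graph locates the error in Lemma 2 of \citet{maaz2020}. There, the neighbors of $x$ rank $x$ last, and the vertices of $N(N(x))-x$ rank their neighbors in $N(x)$ above all others. The proof claims that an SM which matches $x$ must then match all of $N(N(x))$ into $N(x)$. Take $x=x_1$ and such preferences, with $y_3$ ranking $x_3$ first and $x_2$ ranking $y_1$ first. The matching $\{x_1y_2,\,x_2y_1,\,x_3y_3,\,x_4y_5\}$ is stable, since every other edge meets one of $x_2,x_3,y_1,y_3$, and these all hold their first choices. Yet $x_4$ is matched outside $N(x_1)$. It would prefer $y_3$, but $y_3$ has a better partner.

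\subsection{Perfect matchings}

Theorem 2 of \citet{maaz2020} says that a connected graph with $|X|=|Y|$ has only perfect SMs, for all preferences, exactly when it is complete bipartite. Its proof uses the faulty lemma, but the result is true. Stated for maximal matchings, it is the bipartite case of a theorem of \citet{sumner1979}. Witnesses give a proof without induction.

\begin{theorem}
\label{perfect}
In a finite bipartite graph, all SMs of all preference instances are perfect if and only if each component is a complete bipartite graph with sides of equal size.
\end{theorem}
\begin{proof}
By Theorem \ref{main}, applied to both sides, the first property holds exactly when every vertex has a witness. If the components are as described, then $N(v)$ is a witness for each vertex $v$.

Conversely, let $v$ have the minimum degree $d$ in its component, and let $S$ be a witness for $v$. For every $w\in S$,
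\[
d\le\deg(w)\le|N(S)|\le|S|\le\deg(v)=d.
\]
Hence $S=N(v)$, and all neighbors of $v$ have the same neighborhood $N(S)$, of size $d$. Any $w\in S$ also has degree $d$, so the same argument shows that all vertices of $N(w)=N(S)$ have the same neighborhood. Since $v$ is one of them, that neighborhood is $S$. So the component is the complete bipartite graph with sides $S$ and $N(S)$, each of size $d$.
\end{proof}

The sides must be equal in each component, a requirement that should be added to Corollary 2 of \citet{maaz2020}. The disjoint union of $K_{1,2}$ and $K_{2,1}$ has $|X|=|Y|$ and complete bipartite components, but no perfect matching.

Theorem \ref{perfect} also shows that Figure \ref{ex} has as few vertices as possible, once isolated vertices are excluded.

\begin{cor}
Suppose that $X$ has no isolated vertex, and that $|X|\le3$ or $|Y|\le|X|$. (One of these inequalities holds whenever $G$ has at most eight vertices.) Then all SMs of all preference instances are $X$-saturating if and only if every $x\in X$ satisfies (\ref{c1}) or (\ref{c2}).
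\end{cor}
\begin{proof}
Lemma \ref{matched} gives the ``if'' direction. Conversely, suppose all SMs of all instances are $X$-saturating. If $|Y|\le|X|$, they are perfect, and Theorem \ref{perfect} gives (\ref{c1}) at every vertex. Now let $|X|\le3$, and suppose $x$ violates both (\ref{c1}) and (\ref{c2}). By Theorem \ref{main} it has a witness $S$, which is neither a single vertex nor $N(x)$. Then $2\le|S|<|N(x)|<|N(N(x))|\le3$, which is impossible.
\end{proof}

\subsection{Matching with compatibility constraints}

\citet{maaz2020} extends a model of \citet{maazpapa2020} to $n$ compatibility classes. Here $X=A_1\cup\dots\cup A_n$, where the sets may overlap but each $A_i$ has a member lying in no other, and $Y$ is the disjoint union of $B_1,\dots,B_n$. Preferences are \emph{compatibility-wise complete} if the edges are exactly the pairs $xy$ with $x\in A_i$ and $y\in B_i$ for some $i$. Theorem 3 of \citet{maaz2020} also survives the correction unchanged.

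\begin{theorem}
In this model, all SMs of all compatibility-wise complete instances are $X$-saturating if and only if $|A_i|\le|B_i|$ for every $i$.
\end{theorem}
\begin{proof}
Every nonempty $S\subseteq B_i$ has $N(S)=A_i$. If $|A_i|\le|B_i|$, then $B_i$ is nonempty and is a witness for each member of $A_i$. Conversely, take $x$ lying only in $A_i$, so that $N(x)=B_i$. A witness $S$ for $x$ gives $|A_i|=|N(S)|\le|S|\le|B_i|$. Both directions now follow from Theorem \ref{main}.
\end{proof}

\end{document}
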